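\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newtheorem{assumption}{\it Assumption}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}
\newtheorem{example}{\bfseries Example}

\title{\LARGE \bf A Direct Proof of Safety for Observer-based\\ Adaptive Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the safety theorem of Wang and Xu for an adaptive control barrier function (CBF) controller driven by a state estimate. The theorem assumes a Lipschitz barrier, a known bound on the estimation error, bounded constant parameters, a bounded residual, and a large enough initial margin. It is proved here under the same hypotheses, without constructing a composite barrier: the adaptive law is substituted into the CBF condition, and the result is integrated once. The calculation also gives a safety margin that can be computed online, and it covers every relative degree. An example shows that the required initial margin cannot be lowered uniformly over the parameter bounds.
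\end{abstract}

\section{Introduction}
A control barrier function (CBF) keeps a system in a safe set by imposing a linear inequality on its input \cite{ames}. This inequality depends on the state, of which often only an estimate is available. Wang and Xu \cite{wangxu} addressed this difficulty for observers with a known error bound. They tighten the barrier by that bound, expand the unknown part of the dynamics of the estimate in basis functions, and adapt the coefficients online. Their main theorem states that the resulting controller keeps the true state safe.

The proof in \cite{wangxu} uses the method of Taylor and Ames \cite{taylor}, also employed by Lopez \textit{et al.} \cite{lopez}, in which a quadratic function of the parameter error is subtracted from the barrier. This composite barrier is differentiated, a cross term is treated by Young's inequality, the remainder is absorbed using the parameter bounds, and the comparison lemma is applied. A second calculation then shows that the composite barrier is initially nonnegative. The same steps recur in the later work \cite{wangxu2}. Agrawal and Panagou \cite{agrawal} gave a short safety proof for a constraint that contains the full right-hand side of the observer, and recent output-feedback designs use backup CBFs \cite{vanwijk} or functional observers \cite{mousavi}. Those results concern different controllers, and we know of no other proof of the theorem of \cite{wangxu}.

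The contribution of this paper is a shorter proof, with no added hypothesis and no appeal to an outside result. It rests on one observation: the adaptive law is a linear filter with the same pole as the CBF condition, and the unknown parameters act on the barrier only through the input of this filter. Their effect can therefore be integrated exactly. The parameter bounds are needed only at the two endpoints of the integral, where they produce two perfect squares. One is the initial margin assumed in \cite{wangxu}, and the other is a safety margin.

The techniques involved are classical. Substituting an adaptive law and integrating, in place of finding a Lyapunov function, is the idea of Popov's hyperstability approach to adaptive control \cite{landau,narendra}. Exponential weighting is standard in input-output analysis \cite{desoer}. The controller and the Lipschitz tightening are those of \cite{wangxu}, and the step to high relative degree follows \cite{nguyen}.

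Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} proves the theorem for relative degree 1 and then for higher relative degree. Section~\ref{sec:ex} examines the sharpness of the initial margin, and Section~\ref{sec:con} concludes.

\section{Preliminaries \& Problem Statement}\label{sec:pre}

\subsection{Function Approximation Technique}
This technique represents an unknown signal $\Lambda(t)\in\R^n$ as
\begin{equation}\label{fat}
\Lambda(t)=\sum_{i=1}^N\theta_i\varphi_i(t)+\epsilon_\Lambda(t),
\end{equation}
with unknown constant vectors $\theta_i\in\R^n$, known scalar functions $\varphi_i$, and a residual $\epsilon_\Lambda$. The choice in \cite{wangxu} is $\varphi_{2k-1}=\cos k\omega t$ and $\varphi_{2k}=\sin k\omega t$. Below, $i$ always runs from $1$ to $N$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Control Barrier Function}
The plant and the safe set are
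\begin{gather}
\dot x=f(x)+g(x)u,\qquad y=l(x),\label{plant}\\
\mathcal C=\{x\in\R^n: h(x)\ge 0\},\nonumber
\end{gather}
where $u\in\R^m$, $f$ and $g$ are locally Lipschitz, and $h$ is $C^1$. Write $L_fh=\nabla h^\top f$ and $L_gh=\nabla h^\top g$.

If $h$ has relative degree $r\ge2$, then $L_gL_f^jh\equiv0$ for $j\le r-2$. In that case, fix $\lambda_1,\dots,\lambda_{r-1}>0$ and set
\begin{equation}\label{sk}
s_0=h,\quad s_k=L_fs_{k-1}+\lambda_ks_{k-1},\quad 1\le k\le r-1.
\end{equation}
For these $k$, the function $s_{k-1}$ is a linear combination of $h,\dots,L_f^{r-2}h$, so $L_gs_{k-1}\equiv0$.

\subsection{Estimation Error Quantified Observer}
An estimation error quantified observer \cite{wangxu} supplies an estimate $\hat x$ and a known function $M$ with
\begin{equation}\label{eeq}
\|\hat x(t)-x(t)\|\le M(t).
\end{equation}
If $h$ has Lipschitz constant $L$, it follows that
\begin{equation}\label{tight}
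h(x(t))\ge h_0(\hat x(t),t),\quad h_0(\hat x,t)\triangleq h(\hat x)-LM(t).
\end{equation}

\subsection{Problem Statement}
\begin{problem}
\emph{Prove directly that the adaptive controller of \cite{wangxu}, recalled below, keeps the state of \eqref{plant} in $\mathcal C$.}
\end{problem}

All statements refer to a closed-loop solution on its interval of existence. As in \cite{wangxu}, the solution and $M$ are taken to be differentiable, since the controller uses $\dot M$. When an inequality is integrated, the only fact used is that a function with nonnegative derivative is nondecreasing. The proofs therefore also apply to locally absolutely continuous signals, with derivatives taken almost everywhere.

\section{Main Results}\label{sec:main}
Applying \eqref{fat} to $\Lambda=\dot{\hat x}-f(\hat x)-g(\hat x)u$ gives the model
\begin{equation}\label{model}
\dot{\hat x}=f(\hat x)+g(\hat x)u+\sum_i\theta_i\varphi_i+\epsilon_\Lambda .
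\end{equation}
The two assumptions of \cite{wangxu} are kept.

\begin{assumption}\label{a1}
$\|\epsilon_\Lambda(t)\|\le E$ for a known constant $E$.
\end{assumption}

\begin{assumption}\label{a2}
$\|\theta_i\|\le\bar\theta_i$ for known constants $\bar\theta_i>0$.
\end{assumption}

\subsection{Safety for CBF with Relative Degree 1}
The next statement is \cite[Theorem~1]{wangxu}, with an explicit margin added to the conclusion. Conditions \eqref{law}, \eqref{init} and \eqref{cbf} are conditions (24), (25) and (26) in the arXiv version of that paper, after collecting the squares in (25) and writing out $h_\epsilon=h_0-\epsilon$. The functions $f$, $g$ and $\nabla h$ are evaluated at $\hat x$.

\begin{theorem}\label{t1}
Let \eqref{eeq}, \eqref{model} and Assumptions \ref{a1} and \ref{a2} hold, let $h$ be $C^1$ with Lipschitz constant $L$, and let $\mu,\epsilon>0$. Assume that the parameter estimates obey
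\begin{equation}\label{law}
\dot{\hat\theta}_i=-\frac{\bar\theta_i^2}{2\epsilon}\,\varphi_i\nabla h-\mu\hat\theta_i,
\end{equation}
that the initial values satisfy
\begin{equation}\label{init}
h_0(\hat x(0),0)\ge\epsilon\sum_i\Big(1+\frac{\|\hat\theta_i(0)\|}{\bar\theta_i}\Big)^2,
\end{equation}
and that the input satisfies
\begin{multline}\label{cbf}
\nabla h^\top\Big(f+gu+\sum_i\hat\theta_i\varphi_i\Big)-\|\nabla h\|E\\
-L\dot M+\mu h_0\ge\mu(N+1)\epsilon .
\end{multline}
Then $x(t)\in\mathcal C$ for all $t\ge0$. More precisely,
\begin{equation}\label{margin}
h(x(t))\ge h_0(\hat x(t),t)\ge\epsilon\sum_i\Big(1-\frac{\|\hat\theta_i(t)\|}{\bar\theta_i}\Big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $H(t)=h_0(\hat x(t),t)$, $a_i=\theta_i/\bar\theta_i$ and $z_i=\hat\theta_i/\bar\theta_i$, so that \eqref{law} reads $\bar\theta_i\varphi_i\nabla h=-2\epsilon(\dot z_i+\mu z_i)$. By \eqref{model}, \eqref{cbf} and $\nabla h^\top\epsilon_\Lambda\ge-\|\nabla h\|E$,
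\begin{align}
\dot H+\mu H&\ge\mu N\epsilon+\sum_i(\theta_i-\hat\theta_i)^\top\varphi_i\nabla h\nonumber\\
&=\epsilon\sum_i\big[\mu-2a_i^\top(\dot z_i+\mu z_i)\nonumber\\
&\hspace{22mm}+2z_i^\top(\dot z_i+\mu z_i)\big].\label{diff}
\end{align}
Multiply by $e^{\mu t}$. The three terms in the bracket become $\ddt e^{\mu t}$, $-2\ddt(e^{\mu t}a_i^\top z_i)$, and $\ddt(e^{\mu t}\|z_i\|^2)+\mu e^{\mu t}\|z_i\|^2$. Drop the last, nonnegative, summand and integrate:
\begin{align}
&e^{\mu t}H(t)-H(0)\nonumber\\
&\quad\ge\epsilon\sum_i\Big[e^{\mu\tau}\big(1-2a_i^\top z_i+\|z_i\|^2\big)\Big]_{\tau=0}^{\tau=t}\nonumber\\
&\quad\ge\epsilon\sum_i\Big(e^{\mu t}(1-\|z_i(t)\|)^2-(1+\|z_i(0)\|)^2\Big),\label{int}
\end{align}
since $|a_i^\top z_i|\le\|z_i\|$ by Assumption \ref{a2}. Adding \eqref{init}, dividing by $e^{\mu t}$ and recalling \eqref{tight} gives \eqref{margin}.
\end{proof}

Theorem \ref{t1} applies to every Lipschitz controller that satisfies \eqref{cbf}. It also applies along closed-loop solutions of the quadratic program of \cite{wangxu}, which minimizes the distance to a nominal input subject to \eqref{cbf}.

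\begin{remark}
The relative degree of $h$ plays no part in the proof; it matters only for the feasibility of \eqref{cbf}. The Lipschitz constant enters only through \eqref{tight}, so the relaxation in \cite[Remark~2]{wangxu} is covered as well. Indeed, suppose that $M\le\bar M$ and that $h$ is $L$-Lipschitz only on the closed $\bar M$-neighborhood of $\mathcal C$. The second inequality in \eqref{margin} still holds and gives $\hat x\in\mathcal C$. Thus $x$ and $\hat x$ both lie in that neighborhood, and \eqref{tight} follows.
\end{remark}

\begin{remark}
The composite barrier of \cite{wangxu} is $H-\epsilon\sum_i\|a_i-z_i\|^2$. Each of its squares differs from the quadratic in the second line of \eqref{int} by the constant $1-\|a_i\|^2$. The two proofs thus exploit the same cancellation, and \eqref{margin} could also be recovered from inequality (30) of \cite{wangxu}. The simplification is in the steps required. No candidate function is proposed, because the quadratic appears as an antiderivative. No cross term is split, because the term containing $a_i$ is integrated exactly. No separate estimate at $t=0$ is made, because one use of Assumption \ref{a2} handles both endpoints.
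\end{remark}

\subsection{Safety for CBF with High Relative Degree}
Applying Theorem \ref{t1} to the last function in \eqref{sk} yields \cite[Theorem~2]{wangxu}. The induction below is the cascade argument of \cite{nguyen}, written out for completeness.

\begin{theorem}\label{t2}
Let \eqref{plant}, \eqref{eeq}, \eqref{model} and Assumptions \ref{a1} and \ref{a2} hold, and let $\mu,\epsilon>0$. Let $h$ have relative degree $r\ge2$, and let each $s_k$, $0\le k\le r-1$, be $C^1$ with Lipschitz constant $L_k$. Assume \eqref{law} and \eqref{cbf} with $h$, $L$ and $h_0$ replaced by $s_{r-1}$, $L_{r-1}$ and $s_{r-1}-L_{r-1}M$. If
\begin{equation}\label{init2}
s_k(\hat x(0))-L_kM(0)\ge\epsilon\sum_i\Big(1+\frac{\|\hat\theta_i(0)\|}{\bar\theta_i}\Big)^2
\end{equation}
for $0\le k\le r-1$, then $x(t)\in\mathcal C$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Theorem \ref{t1} gives $s_{r-1}(x(t))\ge0$, while \eqref{eeq} and \eqref{init2} give $s_k(x(0))\ge0$ for every $k$. For $1\le k\le r-1$, \eqref{sk} and $L_gs_{k-1}\equiv0$ imply
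\[
\ddt\big(e^{\lambda_kt}s_{k-1}(x(t))\big)=e^{\lambda_kt}s_k(x(t)).
\]
Hence $s_{k-1}(x(t))$ stays nonnegative if $s_k(x(t))$ does. Downward induction on $k$ ends at $s_0=h$.
\end{proof}

\section{Example}\label{sec:ex}
The proof of Theorem \ref{t1} discards some nonnegative terms. The following example shows that keeping them would not lower the threshold in \eqref{init}, as long as that threshold may depend on the bounds $\bar\theta_i$ only through the ratios $\|\hat\theta_i(0)\|/\bar\theta_i$. The example is not used in the proofs above.

\begin{example}
Take the trigonometric basis. Fix $N\ge1$, constants $\mu,\epsilon,E,\omega>0$, ratios $c_i\ge0$, and
\[
0<x_0<\epsilon\sum_i(1+c_i)^2 .
\]
Consider the scalar plant $\dot x=u$ with $x(0)=x_0$, $h(x)=x$ and $L=1$. Let $0<T\le1$ satisfy $N\omega T<\pi/2$, so that every $\varphi_i$ is positive on $(0,T]$. Set
\[
\bar\theta_i=\frac{2\epsilon(c_i+e^{\mu T})}{\int_0^Te^{\mu\tau}\varphi_i\,\mathrm d\tau},\quad
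\theta_i=-\bar\theta_i,\quad\hat\theta_i(0)=c_i\bar\theta_i .
\]
Let the estimate be the signal $\hat x=x+M$, where $\dot M=\sum_i\theta_i\varphi_i$. The $\varphi_i$ have bounded primitives, so $M\ge0$ if $M(0)$ is large enough. Then \eqref{eeq} and \eqref{model} hold with $\epsilon_\Lambda=0$, and $H=x$. Use the law \eqref{law} and choose $u$ to make \eqref{cbf} an equality; this feedback is affine in $\hat x$ and the $\hat\theta_i$. Every hypothesis of Theorem \ref{t1} except \eqref{init} is now met.

By \eqref{law},
\[
e^{\mu t}z_i(t)=c_i-\frac{\bar\theta_i}{2\epsilon}\int_0^te^{\mu\tau}\varphi_i\,\mathrm d\tau,
\]
which decreases from $c_i$ to $-e^{\mu T}$ on $[0,T]$. Thus $z_i(T)=-1=a_i$, and $|z_i|\le c_i+e^\mu$ on $[0,T]$. The two sides of \eqref{diff} differ by exactly $E+\mu\epsilon$, so integrating with all terms kept gives
\begin{multline*}
e^{\mu T}x(T)=x_0-\epsilon\sum_i(1+c_i)^2\\
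+\int_0^Te^{\mu\tau}\Big(E+\mu\epsilon+\mu\epsilon\sum_iz_i^2\Big)\mathrm d\tau .
\end{multline*}
The integrand is bounded independently of $T$. For small $T$ we therefore have $x(T)<0$, and the state leaves $\mathcal C$.

The bounds $\bar\theta_i$ grow as $T\to0$, so no sharpness is claimed for a fixed system with fixed bounds.
\end{example}

\section{Conclusions}\label{sec:con}
The safety theorems of Wang and Xu were proved under their original hypotheses by integrating the CBF condition after substituting the adaptive law. The required initial margin and the computable margin \eqref{margin} come from the two endpoints of a single integral. The argument relies on the parameters being constant and on the adaptive law and the CBF condition sharing the rate $\mu$, both of which are part of the original design.

\end{document}
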